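# When does the expanding extragradient projection method for quasi-equilibrium problems converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient projection method of Chen, Wang and Xu projects the initial point onto the intersection of one cut and one halfspace. For a quasi-equilibrium problem these cuts may remove solutions, so the usual convergence proof does not apply. We ask whether the iterates converge nevertheless. We work in $\mathbb R^n$, with a continuous bifunction that is convex in its second variable and a continuous constraint mapping with closed convex values and $x\in K(x)$. For a monotone bifunction, we prove that every bounded sequence generated by the method converges to a solution. The sequence is bounded whenever the equilibrium problem on the whole ground set is solvable. For a pseudomonotone bifunction, the iterates can accumulate on a full circle in $\mathbb R^4$, but any fixed under-relaxation of the cuts restores the convergence of bounded sequences. We also give a monotone problem in the plane on which the classical hyperplane projection method does not converge, while the expanding method converges to a solution that is not the nearest one.

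**MSC:** 90C33; 65K15; 47H05

**Keywords:** Quasi-equilibrium problems; Extragradient projection method; Expansion property; Monotonicity; Pseudomonotonicity

## 1 Introduction

Equilibrium problems give a common language for optimization, variational inequalities and non-cooperative games [1]. Allowing the feasible set to depend on the unknown leads to the quasi-equilibrium problem, which also covers quasi-variational inequalities and generalized Nash games [2].

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, let $f:X\times X\to\mathbb R$, and let $K$ assign a closed convex set $K(x)\subset X$ to each $x\in X$. The problem QEP$(K,f)$ asks for $x^*\in K(x^*)$ with
$$f(x^*,y)\ge 0,\qquad \forall y\in K(x^*). \tag{1.1}$$
We write $K^*$ for its solution set. As in [3–5], we suppose that $x\in K(x)$ for all $x\in X$. Then $K^*$ contains the sets
$$E=\{e\in X\mid f(e,y)\ge0\ \ \forall y\in X\},\qquad S^*=E\cap\bigcap_{x\in X}K(x),$$
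and it can be much larger than both.

Projection methods for this setting were developed by Zhang, Qu and Xiu [3] and by Strodiot, Nguyen and Nguyen [4], assuming $S^*\neq\emptyset$. Their iterates have a contraction property: the distance to each point of $S^*$ does not increase. All accumulation points lie in $K^*$. Convergence of the whole sequence follows under further conditions, such as strict monotonicity, that place an accumulation point in $S^*$.

Following [6], Chen, Wang and Xu [5] proposed a method with the expansion property
$$\|x^{k+1}-x^k\|^2+\|x^k-x^0\|^2\le\|x^{k+1}-x^0\|^2. \tag{1.2}$$
It belongs to the family that originates with Haugazeau [7–9]. The standard convergence proof for this family needs the accumulation points to satisfy every cut. One can enforce this by retaining all earlier cuts, as is done in [10] for variational inequalities and in [11] for quasi-equilibrium problems. These methods need only a solvable dual problem in place of monotonicity, but their projection subproblems grow without bound. The method of [5] retains a single cut and a single halfspace.

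Theorem 3.2 of [5] asserts convergence to the point of $K^*$ nearest to $x^0$. Its proof uses [5, Lemma 3.1], according to which each cut $\{x\mid f(z^k,x)\le 0\}$ contains $K^*$. However, the trial point $z^k$ need not belong to $K(x^*)$, and that argument applies only to $x^*\in E$. Example 4.1 below shows that both statements fail.

This leaves a basic question. *If the cuts may remove the very solutions that the iterates approach, does the expanding method converge at all?* Property (1.2) only confines the accumulation points of a bounded sequence to a sphere.

Under the continuity and convexity conditions of Assumption 2.1, we obtain the following answer.

1. If $f$ is monotone, every bounded generated sequence converges to a solution (Theorem 3.2). Boundedness holds if $E\ne\emptyset$. No strict monotonicity, Lipschitz condition or common point of the sets $K(x)$ is needed. The corresponding statement is false for the classical hyperplane projection step (Example 4.1).
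2. If $f$ is pseudomonotone, a bounded sequence can fail to converge only if $E\neq\emptyset$ and all late iterates lie exactly on each sphere with diameter $[x^0,e]$, $e\in E$. Under-relaxing the cuts excludes this failure (Theorem 3.1).
3. This failure does occur for a pseudomonotone bifunction in $\mathbb R^4$, under all the assumptions of [5] (Theorem 4.1).

The main step is Lemma 3.4: if a bounded sequence does not converge, then the boundary of each late retained halfspace separates the intersection of the past cuts from the intersection of the future cuts.

Section 2 fixes the assumptions. Section 3 contains the algorithm and the convergence theorems, and Section 4 the two examples.

## 2 Preliminaries

**Definition 2.1** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in X$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. Equivalently, $f(x,y)>0$ implies $f(y,x)<0$.

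**Definition 2.2** The mapping $K$ is *lower semicontinuous* if, whenever $x^k\to x$ in $X$ and $y\in K(x)$, there are $u^k\in K(x^k)$ with $u^k\to y$. It is *continuous* if its graph is also closed.

The following assumption is in force throughout Sections 2 and 3.

**Assumption 2.1**

(i) $f$ is continuous on $X\times X$, $f(x,\cdot)$ is convex, and $f(x,x)=0$ for all $x\in X$;

(ii) $K$ is continuous, has closed convex values, and $x\in K(x)\subset X$ for all $x\in X$;

(iii) $f$ is pseudomonotone.

In [5], pseudomonotonicity is required only with respect to $S^*$, and $S^*\ne\emptyset$ is assumed. Our examples satisfy both sets of assumptions.

Fix $x^0\in X$. Let $B_t$ be the closed ball with center $x^0$ and radius $t$. Put $\rho=\operatorname{dist}(x^0,E)$, with $\rho=\infty$ if the closed set $E$ is empty. The next lemma is a form of the classical truncation argument of [12].

**Lemma 2.1** *For each $t>0$ there is $p_t\in X\cap B_t$ with $f(z,p_t)\le0$ for all $z\in X\cap B_t$. If $t<\rho$, the inequality is strict whenever $\|z-x^0\|<t$.*

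*Proof* By Ky Fan's inequality [13], a bifunction satisfying (i) has an equilibrium on each nonempty compact convex subset of $X$. Thus there is $p_t\in X\cap B_t$ with $f(p_t,\cdot)\ge0$ on $X\cap B_t$. Pseudomonotonicity gives the first claim.

If $t<\rho$, then $p_t\notin E$, so $f(p_t,y)<0$ for some $y\in X$. Suppose $f(p_t,z)=0$ with $\|z-x^0\|<t$. Then $f(p_t,\cdot)<0$ on the segment $(z,y]$, which meets $B_t$. This is impossible. Hence $f(p_t,z)>0$, and so $f(z,p_t)<0$. □

## 3 Algorithm and convergence

We state the method with a relaxation parameter $\theta$. The choice $\theta=0$ gives Algorithm 3.1 of [5].

**Algorithm 3.1**

*Step 0.* Take $c,\gamma\in(0,1)$, $\theta\in[0,1)$ and $x^0\in X$. Set $k=0$.

*Step 1.* Compute
$$y^k=\arg\min_{y\in K(x^k)}\Big\{f(x^k,y)+\tfrac12\|y-x^k\|^2\Big\}.$$
Stop if $y^k=x^k$. Otherwise let $\eta_k$ be the largest number in $\{1,\gamma,\gamma^2,\dots\}$ for which $z^k=(1-\eta_k)x^k+\eta_ky^k$ satisfies
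$$f(z^k,x^k)-f(z^k,y^k)\ge c\|x^k-y^k\|^2. \tag{3.1}$$

*Step 2.* Define
$$h_k(x)=f(z^k,x)-\theta f(z^k,x^k),\qquad \phi_k(x)=\langle x^k-x^0,x-x^k\rangle,$$
$$H_k^1=\{x\in X\mid h_k(x)\le0\},\qquad H_k^2=\{x\in\mathbb R^n\mid\phi_k(x)\ge0\}.$$
Let $x^{k+1}=P_{H_k^1\cap H_k^2}(x^0)$, where $P$ denotes the orthogonal projection. Increase $k$ by one and return to Step 1.

In the proofs of this section we translate the data so that $x^0=0$. Then
$$2\phi_k(x)=\|x\|^2-\|x^k\|^2-\|x-x^k\|^2. \tag{3.2}$$
The first two lemmas follow the lines of [4–6]. We prove them because our assumptions differ.

**Lemma 3.1** *The algorithm is well defined, and it stops only at a point of $K^*$. At each nonterminal iteration,*
$$f(x^k,y^k)\le-\|x^k-y^k\|^2,\qquad f(z^k,x^k)\ge c\eta_k\|x^k-y^k\|^2>0. \tag{3.3}$$
*Moreover, for $k<l$,*
$$H_k^2\cap\bigcap_{k\le j<l}H_j^1\subset H_l^2,\qquad\text{and in particular}\qquad \bigcap_{j<l}H_j^1\subset H_l^2. \tag{3.4}$$

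*Proof* The objective in Step 1 is strongly convex with modulus one and vanishes at $x^k\in K(x^k)$. This gives the first inequality in (3.3). As the trial stepsize tends to zero, the left side of (3.1) tends to $-f(x^k,y^k)$, so the search terminates. The second inequality follows from (3.1) and
$$0=f(z^k,z^k)\le(1-\eta_k)f(z^k,x^k)+\eta_kf(z^k,y^k).$$

The variational characterization of the projection gives $H_k^1\cap H_k^2\subset H_{k+1}^2$. Since $H_0^2=\mathbb R^n$, (3.4) holds as long as the iterates exist. For $t>\max_{j\le k}\|z^j\|$, the point $p_t$ belongs to $H_0^1,\dots,H_k^1$, and hence to $H_k^2$. Thus $x^{k+1}$ exists.

Finally, for $x\in X$,
$$f(x,y)+\tfrac12\|y-x\|^2\ge0\ \ \forall y\in K(x)\quad\Longrightarrow\quad x\in K^*. \tag{3.5}$$
To see this, replace $y$ by $x+s(y-x)$, use convexity, divide by $s$ and let $s\downarrow0$. This justifies the stopping rule. □

From now on the generated sequence is assumed to be infinite.

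**Lemma 3.2** *The distances $\|x^k-x^0\|$ increase strictly to a limit $R\le\rho$. If $R<\infty$, then $z^k-x^k\to0$ and all accumulation points of $\{x^k\}$ lie in $K^*$. If $R=\rho<\infty$, then $\{x^k\}$ converges.*

*Proof* By (3.2), the inequality $\phi_k(x^{k+1})\ge0$ is (1.2). Also $x^{k+1}\ne x^k$, because $h_k(x^k)>0$. Each $e\in E$ lies in all the sets $H_j^1$, so (3.2) and (3.4) give
$$\|x^k-e\|^2\le\|e\|^2-\|x^k\|^2 .$$
This proves the first and last claims.

Let $R<\infty$ and put $d_k=\|y^k-x^k\|$. By (1.2), $x^{k+1}-x^k\to0$. If $d_k\ge1$, then convexity and (3.3) give
$$f\big(x^k,\;x^k+(y^k-x^k)/d_k\big)\le-d_k.$$
Since $f$ is bounded on bounded sets, $\{d_k\}$ is bounded. Uniform continuity of $f$ on bounded sets and $h_k(x^{k+1})\le0$ now yield
$$(1-\theta)c\eta_kd_k^2\le f(z^k,x^k)-f(z^k,x^{k+1})\to0.$$

If $d_k\not\to0$, then along a subsequence $x^k\to\bar x$, $y^k\to\bar y\ne\bar x$ and $\eta_k\to0$. The stepsizes $\eta_k/\gamma$ were rejected, so $-f(\bar x,\bar y)\le c\|\bar x-\bar y\|^2$. This contradicts (3.3). Hence $d_k\to0$ and $z^k-x^k\to0$.

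Let $x^k\to\bar x$ along a subsequence, and let $y\in K(\bar x)$. Choose $u^k\in K(x^k)$ tending to $y$, and compare $u^k$ with $y^k$ in Step 1. The limit gives the hypothesis of (3.5) at $\bar x$. □

**Lemma 3.3** *If $q\in X$, $\phi_k(q)\ge0$ and $h_k(q)<0$, then $\phi_{k+1}(q)>0$.*

*Proof* For small $s>0$, the point $(1-s)q+sx^k$ lies in $H_k^1\cap H_k^2$. Hence $(1-s)\phi_{k+1}(q)+s\phi_{k+1}(x^k)\ge0$. By (3.2), $\phi_{k+1}(x^k)<0$. □

We can now describe the geometry that nonconvergence would force.

**Lemma 3.4** *Suppose that $\{x^k\}$ is bounded and does not converge. Then there are $p\in X$, $\delta>0$ and $k_0\geq 1$ such that, for all $k\ge k_0$,*
$$f(z^k,p)\le-\delta \tag{3.6}$$
*and*
$$\phi_k\le0\quad\text{on}\quad\bigcap_{j\ge k}H_j^1. \tag{3.7}$$

*Proof* By Lemma 3.2, $R<\rho$. Take two accumulation points at distance $\Delta>0$. Choose $t\in(R,\rho)$ with $4(t^2-R^2)<\Delta^2$, and put $p=p_t$. The points $z^k$ eventually lie in the compact set $X\cap B_{(R+t)/2}$, on which $f(\cdot,p)<0$ by Lemma 2.1. This gives (3.6).

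If $\phi_k(p)\ge0$ for one $k\ge k_0$, then the same holds for all later indices by (3.4). By (3.2), every accumulation point is then within $\sqrt{t^2-R^2}$ of $p$, contrary to the choice of $t$. Hence
$$\phi_k(p)<0,\qquad\forall k\ge k_0.$$

Suppose that (3.7) fails. Fix $k\ge k_0$ and $q\in\bigcap_{j\ge k}H_j^1$ with $\phi_k(q)>0$. For $l\ge k$ we have $\phi_l(q)\ge0>\phi_l(p)$. So there is a unique point
$$q^l=(1-\lambda_l)q+\lambda_lp,\qquad\lambda_l\in[0,1),$$
with $\phi_l(q^l)=0$, and $\lambda_k>0$. Since $q^l\in H_l^1\cap H_l^2$, we have $\phi_{l+1}(q^l)\ge0$, and therefore $\lambda_{l+1}\ge\lambda_l$. It follows that $\{q^l\}$ converges and that
$$h_j(q^l)\le-\lambda_k\delta,\qquad\forall j,l\ge k.$$

The numbers $h_j(x^l)$ are bounded. Hence there is $s\in(0,1)$, independent of $j$ and $l$, such that
$$u^l=(1-s)q^l+sx^l\in H_j^1,\qquad\forall j,l\ge k.$$
As $\phi_l(u^l)=0$, (3.4) gives $\phi_m(u^l)\ge0$ for all $m\ge l$. On the other hand,
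$$\phi_m(q^l)=\langle x^m,q^l-q^m\rangle,\qquad \phi_m(x^l)\le-\tfrac12\|x^m-x^l\|^2 .$$
Consequently
$$\tfrac s2\|x^m-x^l\|^2\le R\,\|q^m-q^l\|,\qquad\forall m\ge l\ge k.$$
Thus $\{x^l\}$ is a Cauchy sequence, a contradiction. □

**Theorem 3.1** *Let Assumption 2.1 hold, and let Algorithm 3.1 generate an infinite sequence. Exactly one of the following occurs.*

(a) *The sequence converges to a point of $K^*$.*

(b) *$\|x^k\|\to\infty$. In this case $E=\emptyset$.*

(c) *The sequence is bounded and does not converge. In this case $\theta=0$, $E\ne\emptyset$, and there is $k_0$ such that*
$$\langle x^k-x^0,x^k-e\rangle=0=f(z^k,e),\qquad\forall k\ge k_0,\ \forall e\in E.$$

*In particular, if $\theta\in(0,1)$ and $E\neq\emptyset$, then the sequence converges to a solution of* (1.1).

*Proof* By Lemma 3.2, only the assertions in (c) need proof. Let $x\in\bigcap_{j\ge0}H_j^1$. By (3.4) and (3.7), $\phi_k(x)=0$ for all $k\ge k_0$. Lemma 3.3 then gives $h_k(x)=0$ for all $k\ge k_0$.

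If $E=\emptyset$, take $t>\sup_j\|z^j\|$. Lemma 2.1 gives $h_j(p_t)<0$ for all $j$, which we have just excluded. So $E\ne\emptyset$. For $e\in E$ and $k\ge k_0$ we obtain $\phi_k(e)=0$ and
$$\theta f(z^k,x^k)=f(z^k,e)\le0 .$$
By (3.3), $\theta=0$ and $f(z^k,e)=0$. □

For monotone bifunctions we can exclude (c) altogether. The proof uses the complementarity argument for skew-symmetric systems that is familiar from Tucker [14].

**Theorem 3.2** *Let Assumption 2.1 hold with $f$ monotone, and let $\theta\in[0,1)$. Then every bounded infinite sequence generated by Algorithm 3.1 converges to a solution of* (1.1). *In particular, if $E\ne\emptyset$, the algorithm either stops at a solution or converges to one.*

*Proof* Suppose that case (c) occurs. Then $\theta=0$ and $h_k=f(z^k,\cdot)$. Take $p,\delta,k_0$ from Lemma 3.4. Let $Z_k$ be the closure of $\{z^j\mid j\ge k\}$, which is a compact subset of $X$.

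We first express (3.7) by a multiplier. For $k\ge k_0$, consider the pairs $(r,u)\in\mathbb R\times C(Z_k)$ such that, for some $x\in X$,
$$r>-\phi_k(x)\qquad\text{and}\qquad u>f(\cdot,x)\ \text{ on }Z_k .$$
They form an open convex set that is closed upward, and by (3.7) this set omits $(0,0)$. The separation theorem and the Riesz representation theorem give $\lambda\ge0$ and a finite nonnegative measure $\nu_k$ on $Z_k$, not both zero, with $\lambda\phi_k(x)\le\int f(z,x)\,d\nu_k(z)$ on $X$. Taking $x=p$ and using (3.6) shows that $\lambda\ne0$. After scaling,
$$\phi_k(x)\le\int f(z,x)\,d\nu_k(z),\qquad\forall x\in X. \tag{3.8}$$

For finite nonnegative measures $\pi,\pi'$ on $Z_0$, define
$$\Phi_k(\pi)=\int\phi_k\,d\pi,\qquad \sigma(\pi,\pi')=\frac12\iint\big(f(z,z')-f(z',z)\big)\,d\pi(z)\,d\pi'(z').$$
The form $\sigma$ is bilinear and skew-symmetric. Monotonicity gives $\sigma(\pi,\pi')\ge\iint f(z,z')\,d\pi(z)\,d\pi'(z')$. Write $[z]$ for the unit mass at $z$, and $b(\pi)\in X$ for the barycenter of $\pi\ne0$. By Jensen's inequality,
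$$\pi(Z_0)\,h_j(b(\pi))\le\sigma([z^j],\pi). \tag{3.9}$$

Fix $k_0\le k<l$. Let $\mathcal M$ be the convex cone generated by $[z^0],\dots,[z^{l-1}],\nu_k,\nu_l$, and let $a\in\{k,l\}$. By (3.9) and (3.4), every $\pi\in\mathcal M$ with $\sigma([z^j],\pi)\le0$ for all $j<a$ satisfies $\Phi_a(\pi)\ge0$. Since $\mathcal M$ is finitely generated, Farkas' lemma gives a nonnegative combination $\mu_a$ of $[z^0],\dots,[z^{a-1}]$ with $\Phi_a+\sigma(\mu_a,\cdot)\ge0$ on $\mathcal M$. Together with (3.8), this yields
$$-\sigma(\mu_a,\pi)\le\Phi_a(\pi)\le\sigma(\nu_a,\pi),\qquad\forall\pi\in\mathcal M. \tag{3.10}$$

There are two cases.

(1) *Suppose $\nu_k\ne0$ for all large $k$.* Take large $k<l$ and put $\pi_a=\mu_a+\nu_a\in\mathcal M$. By (3.10), $\sigma(\pi_a,\cdot)\ge0$ on $\mathcal M$. Skew-symmetry forces $\sigma(\pi_a,\pi_{a'})=0$ for all $a,a'\in\{k,l\}$. Both summands $\sigma(\pi_a,\mu_{a'})$ and $\sigma(\pi_a,\nu_{a'})$ are nonnegative, so both vanish. Hence (3.10) holds with equality at $\pi=\nu_{a'}$, and
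$$\Phi_k(\nu_k)=\Phi_l(\nu_l)=0,\qquad\Phi_k(\nu_l)=-\Phi_l(\nu_k).$$
Therefore one of $b(\nu_k)$ and $b(\nu_l)$ lies in $H_k^2\cap H_l^2$. Its norm is at most $r_k=\sup_{j\ge k}\|z^j\|$, so (3.2) gives
$$\|x^k-x^l\|\le2\sqrt{r_k^2-\|x^k\|^2}.$$
Since $r_k\to R$, the sequence is Cauchy, a contradiction.

(2) *Suppose $\nu_k=0$ for infinitely many $k$.* For these indices, $\phi_k\le0$ on $X$ by (3.8). Fix such a $k$. We claim that $\phi_k(z^j)=0$ for all $j\ge k_0$.

Suppose $\phi_k(z^j)<0$ for some $j\ge k_0$, and choose $l>\max\{j,k\}$ with $\nu_l=0$. By (3.10),
$$\sigma([z^i],\mu_k)\le\phi_k(z^i)\le0,\qquad\forall i<l,$$
and the left side is negative for $i=j$. So $\mu_k\ne0$. By (3.9), $q=b(\mu_k)$ satisfies $h_i(q)\le0$ for $i<l$, and $h_j(q)<0$. Now (3.4) and Lemma 3.3 give $\phi_{j+1}(q)>0$. Moving $q$ slightly toward $p$ produces $q'\in X$ with $\phi_{j+1}(q')>0$ and $h_i(q')<0$ for $j<i<l$. Repeated use of Lemma 3.3 gives $\phi_l(q')>0$. This contradicts $\nu_l=0$ and proves the claim.

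By the claim, (3.2) and $z^j-x^j\to0$, every accumulation point is at distance $\sqrt{R^2-\|x^k\|^2}$ from $x^k$. This holds for arbitrarily large $k$, so there is only one accumulation point. This is again a contradiction. □

**Remark 3.1** By (3.4), a limit $\bar x$ satisfies $\|\bar x-x^0\|^2+\|\bar x-e\|^2\le\|e-x^0\|^2$ for all $e\in E$. Thus it is at least as close to $x^0$ as every point of $E$. If $K^*=E$, it is the nearest solution.

## 4 Examples

Throughout this section $\theta=0$, and $c,\gamma\in(0,1)$ are arbitrary. We identify $\mathbb R^2$ with $\mathbb C$ and keep the real inner product.

**Example 4.1** Let $X=\mathbb C$, $x^0=2$, and
$$f(x,y)=\langle-\mathrm ix,y\rangle,\qquad K(x)=\operatorname{conv}\{0,\ x,\ (1+\mathrm i\,s(x))x\},$$
where $s(x)=\min\{1,\tfrac14\max\{|x|-1,0\}\}$. Then $f$ is monotone, Assumption 2.1 holds, and $S^*=E=\{0\}$. Since $f(x,(1+\mathrm is)x)=-s|x|^2$, the solution set $K^*$ is the closed unit disc.

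Let $|x^k|>1$ and $s_k=s(x^k)$. Step 1 projects $(1+\mathrm i)x^k$ onto $K(x^k)$, which gives $y^k=(1+\mathrm is_k)x^k$. Since $f(y^k,x^k)=s_k|x^k|^2\ge|x^k-y^k|^2$, we have $z^k=y^k$ and
$$H_k^1=\{x\mid\langle\mathrm iy^k,x\rangle\ge0\}.$$

*The expanding method.* By induction,
$$x^k=2\cos\vartheta_k\,e^{\mathrm i\vartheta_k},\qquad\vartheta_0=0,\qquad\vartheta_{k+1}=\vartheta_k+\arctan s_k<\pi/3 .$$
Indeed, $0<s_k=(2\cos\vartheta_k-1)/4\le(\pi/3-\vartheta_k)/2$. The stated point $x^{k+1}$ is $P_{H_k^1}(2)$, and it lies in $H_k^2$, which equals $H_{k-1}^1$ for $k\ge1$. The angles converge, so $s_k\to0$ and $x^k\to e^{\mathrm i\pi/3}$. The nearest solution is $P_{K^*}(x^0)=1$, and the first cut already removes it.

*The contracting method.* Replace Step 2 by the classical hyperplane projection step $x^{k+1}=P_{K(x^k)}(P_{H_k^1}(x^k))$ (compare [4, 15]), or by $x^{k+1}=P_{K(x^k)\cap H_k^1}(x^k)$. Both give $x^{k+1}=y^k/(1+s_k^2)$. Thus
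$$|x^{k+1}|=|x^k|/\sqrt{1+s_k^2}\ge|x^k|-s_k^2,\qquad s_{k+1}\ge s_k(1-s_k/4)>0.$$
The moduli decrease and stay above one, so $s_k\to0$. The last inequality then forces $\sum s_k=\infty$. The argument of $x^k$ increases by $\arctan s_k$ at each step. Hence every point of the unit circle is an accumulation point.

The second example shows that case (c) of Theorem 3.1 occurs.

**Theorem 4.1** *There are a closed ball $X\subset\mathbb R^4$, a Lipschitz pseudomonotone bifunction $f$, a mapping $K$ and a point $x^0\in X$ with the following properties. Assumption 2.1 holds, $S^*\ne\emptyset$, and the accumulation points of Algorithm 3.1 with $\theta=0$ form a circle of positive radius.*

*Proof* We construct a monotone operator whose cuts generate a spiral. We then deepen its cuts near four points, so that the first four iterations lead onto this spiral.

Write $w=(w_1,w_2,\xi)\in\mathbb R\times\mathbb R\times\mathbb C$ and $w'=(0,w_2,\xi)$. Let $e_1,e_2$ be the first two coordinate vectors. The indices $j,l$ range over $\{0,1,2,3\}$.

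**(1) A model of the first four steps.** The vectors
$$a_0=-\tfrac1{15}(1,2,3,1),\quad a_1=\tfrac1{15}(4,2,-3,1),\quad a_2=-\tfrac1{10}(2,5,1,0),\quad a_3=\tfrac12(0,-1,1,0)$$
form a basis, and their sum is $-e_2$. Put $b^0=e_1-e_2$ and $b^{j+1}=b^j-a_j$, so that $b^4=e_1$. Direct calculation gives
$$\langle a_j,b^{j+1}\rangle=0=\langle a_j,b^j-b^0\rangle. \tag{4.1}$$

For $\omega\ge1$ define
$$Aw=\big(-w_2,\ w_1+w_2/\omega,\ (1+\mathrm i\omega)\xi\big),\qquad u_j=-A^{-\top}a_j .$$
The $u_j$ form a basis. Their sum is $-e_1$, since $A^\top e_1=-e_2$. Moreover, $\langle a_j,u_l\rangle=-\langle A^{-1}a_j,a_l\rangle$, where
$$A^{-1}w=\big(w_1/\omega+w_2,\ -w_1,\ \xi/(1+\mathrm i\omega)\big).$$
Hence $\langle a_j,u_j\rangle<0$. As $\omega\to\infty$, $A^{-1}$ tends to the skew-symmetric map $w\mapsto(w_2,-w_1,0)$. The projections of the $a_j$ onto the first two coordinates are pairwise nonparallel. We can therefore fix $\omega$ so large that
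$$\min\{\langle a_j,u_l\rangle,\langle a_l,u_j\rangle\}<0,\qquad\forall j,l. \tag{4.2}$$

**(2) A monotone operator.** Put
$$m(w)=\tfrac14\sum_j|\langle a_j,w\rangle|,\qquad g(w)=\max\{\|w'\|-w_1,0\},$$
and fix $\mu>0$ with $m(w)\ge2\mu\|w\|$ for all $w$. Define $V$ by $V(0)=0$ and
$$\langle V(w),u_j\rangle=\frac{g(w)}{\|w\|}\big(|\langle a_j,w\rangle|-m(w)\big),\qquad\forall j .$$
This map is positively homogeneous and Lipschitz, say with constant $L$. Summing over $j$ shows that $V(w)\perp e_1$. For small $\varepsilon\in(0,1)$, let $\delta=\varepsilon^3$ and
$$F(w)=Aw+\varepsilon^2V(w)+\delta\big(\delta w_1-2|\xi|-g(w)\big)e_1 .$$

The map $F$ is Lipschitz and positively homogeneous. To prove that it is monotone, it suffices to check that its Jacobian is positive semidefinite almost everywhere. Let $d=(d_1,d_2,d_\xi)$. Where $\|w'\|<w_1$, both $g$ and $V$ vanish, and
$$\langle DF(w)d,d\rangle\ge d_2^2/\omega+(|d_\xi|-\delta|d_1|)^2\ge0.$$
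Where $\|w'\|>w_1$,
$$\langle DF(w)d,d\rangle\ge(1/\omega-L\varepsilon^2)\|d'\|^2+\varepsilon^3d_1^2-(3\varepsilon^3+L\varepsilon^2)|d_1|\,\|d'\| .$$
This is nonnegative for small $\varepsilon$, because the square of the mixed coefficient is $O(\varepsilon^4)$. Thus $F$ is monotone. In particular, $\langle F(w),w\rangle\ge0$ for all $w$.

**(3) The spiral.** Let $x^0=(1+\delta^2,-1,0)$ and $C=1+\delta^2+\delta^4$. For $\zeta\in\mathbb C$ put
$$N(\zeta)=(-\delta^2,1,\delta\zeta),\qquad\tau(\zeta)=C/\|N(\zeta)\|^2,\qquad x(\zeta)=x^0+\tau(\zeta)N(\zeta).$$
Then $x(\zeta)\perp N(\zeta)$, and consequently
$$\langle N(\psi),x(\zeta)\rangle=\delta^2\tau(\zeta)\operatorname{Re}\big((\psi-\zeta)\bar\zeta\big),\qquad\forall\psi\in\mathbb C. \tag{4.3}$$
For $|\chi|=1$ we have
$$x(\chi)=(1,0,\delta\chi),\qquad F(x(\chi))=N((1+\mathrm i\omega)\chi),\qquad\langle F(x(\chi)),x(\chi)\rangle=0. \tag{4.4}$$
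Let $\Gamma$ be the circle formed by these points $x(\chi)$.

Set $\alpha=C\delta^2/(2C-\delta^4)\in(0,1)$. For $k\ge4$ define
$$\zeta_4=\sqrt{1+\alpha},\qquad s_k=\Big(\frac{4\alpha}{k(k+1+4\alpha)}\Big)^{1/2},\qquad\zeta_{k+1}=\frac{\zeta_k}{1+\mathrm is_k}.$$
Then $|\zeta_k|^2=1+4\alpha/k<1+\omega^2$. So there is $\omega_k>s_k$ such that $\psi_k=(1+\mathrm i\omega_k)\zeta_{k+1}$ has modulus $|1+\mathrm i\omega|$. Put
$$x^k=x(\zeta_k),\qquad z^k=x\big(\psi_k/(1+\mathrm i\omega)\big)\in\Gamma,\qquad k\ge4 .$$
Since $|\zeta_k|\to1$, $s_k\to0$ and $\sum s_k=\infty$, the set of accumulation points of $\{x^k\}$ is $\Gamma$.

We have $F(z^k)=N(\psi_k)$, $\omega_k=\omega+O(1/k)$ and $\|x^k-z^k\|=O(1/k)$. By (4.3),
$$\langle F(z^k),x^k\rangle=\delta^2\tau(\zeta_k)|\zeta_{k+1}|^2(\omega_k-s_k)s_k\ge\beta_0/k \tag{4.5}$$
for some $\beta_0>0$. Apply monotonicity to the points $x^k$ and $tz^k$, use (4.4), and let $t\to\infty$. This gives
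$$\langle F(x^k),z^k\rangle\le-\langle F(z^k),x^k\rangle. \tag{4.6}$$

By (4.3), $x^{k+1}$ is orthogonal to both $N(\psi_k)$ and $N(\zeta_k)$. It therefore lies on the boundaries of the halfspaces
$$G_k=\{x\mid\langle N(\psi_k),x\rangle\le0\}\qquad\text{and}\qquad H_k^2=\{x\mid\langle N(\zeta_k),x\rangle\ge0\}.$$
Since $\zeta_k$ lies strictly between $\zeta_{k+1}$ and $\psi_k$, the vector $x^0-x^{k+1}$ is a positive combination of their outer normals $N(\psi_k)$ and $-N(\zeta_k)$. Hence, for $k\ge4$,
$$x^{k+1}=P_{G_k\cap H_k^2}(x^0). \tag{4.7}$$

**(4) Reaching the spiral.** The vectors $x^4=e_1+O(\delta)$ and $x^4-x^0=e_2+O(\delta)$ are orthogonal. They have equal length, because
$$\|x^4-x^0\|^2=\frac{C^2}{C+\delta^2\alpha}=C-\frac{\delta^4}2=\frac{\|x^0\|^2}2 .$$
So there is a multiple $Q=I+O(\delta)$ of an orthogonal matrix with $Qe_1=x^4$ and $Qe_2=x^4-x^0$. Then $Qb^0=x^0$ and $Qb^4=x^4$. Put
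$$x^j=Qb^j,\qquad\hat a_j=Qa_j=x^j-x^{j+1},\qquad G_j=\{x\mid\langle\hat a_j,x\rangle\le0\}.$$
By (4.1) and the identity $x^0-x^{j+1}=(x^0-x^j)+\hat a_j$, formula (4.7) also holds for $k\le3$.

Let $\hat u_j=u_j-\mu\varepsilon^2A^{-\top}e_1$. If $\|w\|=1$ and $\langle\hat a_j,w\rangle\ge0$, then $\langle a_j,w\rangle=|\langle a_j,w\rangle|+O(\varepsilon^3)$. Uniformly for such $w$,
$$\begin{aligned}\langle F(w),\hat u_j\rangle&=-\big(1-\varepsilon^2g(w)\big)|\langle a_j,w\rangle|-\varepsilon^2\big(g(w)m(w)+\mu w_1\big)+O(\varepsilon^3)\\&\le-\mu\varepsilon^2\big(2g(w)+w_1\big)+O(\varepsilon^3).\end{aligned}$$
The continuous function $2g(w)+w_1$ is positive on the unit sphere. Hence, for small $\varepsilon$,
$$w\ne0,\ \ \langle\hat a_j,w\rangle\ge0\quad\Longrightarrow\quad\langle F(w),\hat u_j\rangle<0. \tag{4.8}$$

Fix $\varepsilon$ so small that, in addition, (4.2) holds for $\hat a_j,\hat u_j$, and $\langle F(\hat u_j),\hat u_j\rangle>0$. The latter is possible because $\langle Au_j,u_j\rangle=-\langle a_j,u_j\rangle>0$. Set $z^j=T\hat u_j$, with $T$ so large that
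$$\langle F(z^j),x^{j+1}-z^j\rangle\le0 \tag{4.9}$$
and that $z^j$ lies outside the compact set $\Omega=\Gamma\cup\{x^k\mid k\ge0\}$. Let $X$ be a closed ball centered at $0$ that contains $\Omega$ and $z^0,\dots,z^3$.

**(5) The bifunction.** By (4.2), (4.8), homogeneity and compactness of the unit sphere, the points $z^j$ have pairwise disjoint neighborhoods $U_j$ with two properties:

- if $x\in U_j$, $y\ne0$ and $\langle\hat a_j,y\rangle\ge0$, then $\langle F(y),x\rangle<0$;
- if $x\in U_j$ and $y\in U_l$, then $\min\{\langle\hat a_j,y\rangle,\langle\hat a_l,x\rangle\}<0$.

On $X\times X$ define
$$f_*(x,y)=\langle F(x),y-x\rangle,\qquad f_j(x,y)=\langle\hat a_j,y\rangle-\Lambda\|x-z^j\|,$$
$$\tilde f=\max\{f_*,f_0,f_1,f_2,f_3\}.$$
Take $\Lambda$ so large that $f_j(x,y)\ge0$ forces $x\in U_j$, and that $\tilde f(x,\cdot)=f_*(x,\cdot)$ for all $x\in\Omega$. The bifunction $\tilde f$ is Lipschitz, and convex in its second variable.

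By the second property, $f_j(x,y)$ and $f_l(y,x)$ are never both nonnegative. In particular, $\tilde f(x,x)=0$. Using also the first property and $\langle F(y),y\rangle\ge0$, we get
$$f_j(x,y)\ge0,\ \ y\ne0\quad\Longrightarrow\quad\tilde f(y,x)<0. \tag{4.10}$$

Suppose that $\tilde f(x,y)>0$ and $\tilde f(y,x)\ge0$. If some $f_j(x,y)>0$, then $y\ne0$, which contradicts (4.10). So $f_*(x,y)>0$. Then $x\ne0$, and $f_*(y,x)<0$ by monotonicity of $F$. Hence some $f_l(y,x)\ge0$, and (4.10) gives $\tilde f(x,y)<0$, a contradiction. Thus $\tilde f$ is pseudomonotone.

**(6) The constraint mapping.** There is $\beta>0$ such that, for all $k\ge0$,
$$\langle F(x^k),z^k\rangle\le-\beta\|x^k-z^k\|,\qquad\tilde f(z^k,x^k)\ge\beta\|x^k-z^k\|>0. \tag{4.11}$$
For $k\ge4$ this follows from (4.4)–(4.6) and $\|x^k-z^k\|=O(1/k)$. For $k\le3$ it follows from (4.8) and $\langle\hat a_k,x^k\rangle=\|\hat a_k\|^2>0$. Put $f=\lambda\tilde f$, where $\lambda\beta\ge\operatorname{diam}X$.

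The distances $\|x^k-x^0\|$ increase strictly, so the $x^k$ are distinct and lie outside $\Gamma$. Since $z^k-x^k\to0$, the map given by $q(x^k)=z^k$ and by $q(x)=x$ on $\Gamma$ is continuous on $\Omega$. Extend it to a continuous map $q:X\to X$ by Tietze's theorem followed by $P_X$. Define
$$K(x)=\operatorname{conv}\{0,x,q(x)\}.$$
Then Assumption 2.1 holds. Also $0\in S^*$, because $0\in K(x)$ for all $x$ and $\tilde f(0,\cdot)\ge f_*(0,\cdot)=0$.

It remains to run the algorithm at $x^k$. For $y\in\{0,x^k\}$ we have $\langle F(x^k),y\rangle\ge0$, so (4.11) gives
$$\langle\lambda F(x^k)+z^k-x^k,\ y-z^k\rangle\ge(\lambda\beta-\operatorname{diam}X)\|x^k-z^k\|\ge0.$$
These are the optimality conditions for the vertex $z^k$ of $K(x^k)$, so Step 1 returns $y^k=z^k\neq x^k$. By (4.11), $f(z^k,x^k)\ge\|x^k-z^k\|^2$, and the stepsize $\eta_k=1$ is accepted.

For $k\ge4$, (4.4) gives $H_k^1=X\cap G_k$. For $k\le3$, the term $f_k$ gives $H_k^1\subset G_k$, while (4.1), (4.9) and the disjointness of the $U_j$ give $x^{k+1}\in H_k^1$. In both cases (4.7) shows that Step 2 returns $x^{k+1}$. The algorithm therefore generates $\{x^k\}$, whose set of accumulation points is $\Gamma$. □

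## 5 Conclusions

Under Assumption 2.1 with $E\ne\emptyset$, the expanding method of [5] converges to a solution for every monotone bifunction, although its cuts may remove solutions and its limit need not be the nearest one. The classical hyperplane projection step has no such guarantee. Monotonicity cannot be weakened to pseudomonotonicity for the original method, but it can be once the cuts are under-relaxed by any fixed $\theta\in(0,1)$.

The bifunction in Theorem 4.1 is piecewise affine in its second variable. We have not decided whether case (c) of Theorem 3.1 can occur for $f(x,y)=\langle F(x),y-x\rangle$ with $F$ pseudomonotone but not monotone.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
2. Facchinei, F., Kanzow, C.: Generalized Nash equilibrium problems. Ann. Oper. Res. **175**, 177–211 (2010)
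3. Zhang, J., Qu, B., Xiu, N.: Some projection-like methods for the generalized Nash equilibria. Comput. Optim. Appl. **45**, 89–109 (2010)
4. Strodiot, J.J., Nguyen, T.T.V., Nguyen, V.H.: A new class of hybrid extragradient algorithms for solving quasi-equilibrium problems. J. Glob. Optim. **56**, 373–397 (2013)
5. Chen, H., Wang, Y., Xu, Y.: An alternative extragradient projection method for quasi-equilibrium problems. J. Inequal. Appl. **2018**, 26 (2018)
6. Wang, Y.J., Xiu, N.H., Zhang, J.Z.: Modified extragradient method for variational inequalities and verification of solution existence. J. Optim. Theory Appl. **119**, 167–183 (2003)
7. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
8. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
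9. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
10. Burachik, R.S., Díaz Millán, R.: A projection algorithm for non-monotone variational inequalities. arXiv:1609.09569
11. Van, N.T.T., Strodiot, J.J., Nguyen, V.H., Vuong, P.T.: An extragradient-type method for solving nonmonotone quasi-equilibrium problems. Optimization **67**, 651–664 (2018)
12. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
13. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
14. Tucker, A.W.: Dual systems of homogeneous linear relations. In: Kuhn, H.W., Tucker, A.W. (eds.) Linear Inequalities and Related Systems, pp. 3–18. Princeton University Press, Princeton (1956)
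15. Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)
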